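# Quadratic Lower Bounds for Comparison Based Clustering with Corrected Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusters planted among $n$ objects can be recovered from $O(n\ln^2 n)$ passive triplet or quadruplet comparisons when every answer is wrong with the same probability (Perrot, Esser and Ghoshdastidar, 2020). We show that this guarantee fails, for every algorithm, if some of the wrong answers are corrected. Let $\epsilon$ measure the accuracy of the answers and $\delta$ the separation of the clusters. Corrections can make $\Omega(n^2/(\epsilon^2\delta))$ comparisons asymptotically independent of the planted partition, and for triplets this bound is tight. Quadruplets are harder still. When the crowd is right less than three times out of four, exact recovery takes $n^2e^{\Theta(\sqrt{\ln n})}$ of them in the worst case over similarity distributions. Above that accuracy, $O(n^2\ln n)$ suffice.

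## 1 Introduction

In comparison based clustering, the similarities $w_{ij}$ between objects are hidden. The learner sees a crowd's answers to questions of one of two kinds:

**Triplet:** is $w_{ij}$ larger than $w_{ir}$?

**Quadruplet:** is $w_{ij}$ larger than $w_{rs}$?

We study the passive setting, where the questions are sampled at random. For hierarchical clustering, Emamjomeh-Zadeh and Kempe (2018) proved that $\Omega(n^3)$ passive triplets can be necessary, and Ghoshdastidar et al. (2019) recovered a planted hierarchy from $O(n^{3.5}\ln n)$ quadruplets. Perrot et al. (2020) then showed that $O(n\ln^2 n/(\epsilon^2\delta^2))$ comparisons of either kind recover a fixed number of balanced planted clusters. Their model combines random similarities with random crowd errors, and their algorithm solves a semi-definite program (SDP).

**Motivation of this work.** That guarantee assumes that each answer is right with probability *exactly* $(1+\epsilon)/2$. One would like to replace "exactly" by "at least", since some questions are easy and some answers get checked. The standard test is a semi-random model (Blum and Spencer, 1995; Feige and Kilian, 2001), in which an adversary may correct wrong answers and do nothing else.

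Earlier work suggests that this should cost little. In the two-community block model, helpful changes move the detection threshold, but by at most a constant factor (Moitra et al., 2016). Clustering with same-cluster queries tolerates semi-random noise (Del Pia et al., 2022). Closest to our setting, Mao et al. (2018) observed that corrections leave the minimax Kendall error of noisy sorting unchanged. We are not aware of earlier work on corrections in the model of Perrot et al.

**A tight quadratic bound.** We show that corrections cost a factor of almost $n$. Even with two clusters of size $n/2$, they can erase the partition from $\Omega(n^2/(\epsilon^2\delta))$ comparisons. For triplets we give an upper bound that matches in $n$, $\epsilon$ and $\delta$.

**A separation between triplets and quadruplets.** The guarantee of Perrot et al. is the same for both kinds of comparison. With corrections, quadruplets can cost a further factor $\exp\big(\Theta(\sqrt{\ln n\,\ln\frac{1-\epsilon}{\epsilon}})\big)$ for every $\epsilon<1/2$. For $\epsilon>1/2$, the cost is at most $O(n^2\ln n)$.

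**The role of the two sources of noise.** For triplets and two clusters, corrections are harmless when either source of noise is absent. When both are strong, a quadratic lower bound holds even for independent errors with unequal probabilities.

## 2 Background and theoretical framework

We use the model of Perrot et al. (2020), followed by a correction step. Throughout, $c$ and $C$ denote positive absolute constants, and "with high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

**Planted clustering model.** The set $[n]$ is split into $k\ge2$ clusters, of equal size unless stated otherwise. Let $V$ be the set of the $N=\binom n2$ pairs of items. The similarities $(w_a)_{a\in V}$ are independent. They have law $F_{in}$ for pairs inside a cluster and $F_{out}$ for the other pairs. Both laws are continuous, and
$$\mathbf P_{w\sim F_{in},\,w'\sim F_{out}}(w>w')=\frac{1+\delta}2,\qquad \delta\in(0,1].$$

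**Sampling and noise in comparisons.** A *question* $ab$ consists of two distinct elements of $V$, which in the triplet setting must share an item. Its true answer is $t_{ab}=\operatorname{sign}(w_a-w_b)$. Each question is asked independently with probability $p$. The questions asked form a graph $G$ on $V$, and $m=\mathbf E|G|$ is the expected number of comparisons. The crowd errs on a set $\mathcal E\subseteq G$, which contains each question independently with probability $q=(1-\epsilon)/2$.

**Corrections.** A *corrector* is a possibly randomised rule that sees the partition, $w$, $G$ and $\mathcal E$, and replaces some wrong answers by right ones. The learner sees $G$ and the final answers $y$. Thus $y_e=t_e$ for all $e\in G\setminus\mathcal E$.

Exact recovery is *possible* if some estimator, which may know the model parameters, returns the partition w.h.p. for every partition and every corrector. **Our goal is to determine how large $m$ must be for this to hold.**

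## 3 A theoretical analysis of corrections

We begin with two general tools, proved in Appendix B. The first gives two ways of building correctors.

**Proposition 1 (Building correctors).**

*(a) Consider a random procedure that produces answers $y$. Suppose that, given the partition, $G$ and $w$, the questions can be ordered so that $t_e\,\mathbf E[y_e\mid\text{earlier answers}]\ge\epsilon$ for every $e$. Then some corrector produces answers with the same law.*

*(b) Let $(G,w,\mathcal E)$ and $(G,w',\mathcal E')$ be a coupling of the model under two different partitions. Suppose that, w.h.p., every $e\in G$ with $t_e\ne t'_e$ lies in $\mathcal E\cup\mathcal E'$. Then exact recovery is impossible.*

The second tool reduces clustering to approximate ranking. It uses the program of Yan et al. (2018),
$$\max_X\ \operatorname{trace}(SX)-\lambda\operatorname{trace}(X)\quad\text{s.t.}\quad X\ge0,\ \ X\succeq0,\ \ X\mathbf 1=\mathbf 1.\tag{SDP-$\lambda$}$$
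Let $X^*_{ij}=k/n$ if $i$ and $j$ lie in the same cluster, and $X^*_{ij}=0$ otherwise.

**Proposition 2 (Approximate ranks suffice).** *Let $\bar F$ be a deterministic mixture of the distribution functions $F_{in}$ and $F_{out}$, and let $\delta\ge Ck\sqrt{\ln n/n}$. W.h.p., for every symmetric matrix $S$ with zero diagonal and*
$$\max_i\sum_{j\ne i}\big|S_{ij}-\bar F(w_{ij})\big|\le\frac{\delta n}{100k},$$
*the unique solution of SDP-$\lambda$ with $\lambda=\delta n/(10k)$ is $X^*$.*

## 4 Clustering from corrected comparisons

Our main result holds for both triplets and quadruplets.

**Theorem 1 (Corrections erase the partition).** *Let $\epsilon\le1/720$ and $n^{-1/2}\le\delta\le1/36$. There are laws $F_{in},F_{out}$ with parameter $\delta$ for which the following holds. If*
$$m\le c\,\frac{n^2}{\epsilon^2\delta},$$
*then there are a corrector and a single distribution $\nu$ such that, for every partition of $[n]$ into clusters of any sizes, the law of $(G,y)$ is within total variation distance $o(1)$ of $\nu$.*

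In this range, no estimator does asymptotically better than one that ignores the data. For triplets and fixed $k$, a constant factor more comparisons give exact recovery.

**Theorem 2 (Recovery from triplets).** *For all $F_{in},F_{out}$ and $\epsilon\in(0,1]$, exact recovery from triplets is possible if*
$$\delta\ge Ck\sqrt{\frac{\ln n}{n}}\qquad\text{and}\qquad m\ge Ck\,\frac{n^2}{\epsilon^2\delta}.$$

The condition on $\delta$ is the one required by Perrot et al. For quadruplets, a quadratic number of comparisons is not enough.

**Theorem 3 (Recovery from quadruplets).** *Fix $k$, $\epsilon$, $F_{in}$ and $F_{out}$, and put $\Lambda=(1-\epsilon)/\epsilon$.*

*(a) Let $\epsilon<1/2$. There is $\gamma=\gamma(\epsilon)>0$ such that, whenever $e^{-\gamma}\le dF_{in}/dF_{out}\le e^{\gamma}$, exact recovery is impossible if*
$$m\le n^2\exp\Big(\tfrac18\sqrt{\ln n\,\ln\Lambda}\Big).$$

*(b) Let $\epsilon<1/2$. For all $F_{in},F_{out}$, exact recovery is possible if*
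$$m\ge n^2\exp\Big(5\sqrt{\ln n\,\ln\Lambda}\Big).$$

*(c) Let $\epsilon>1/2$. For all $F_{in},F_{out}$, exact recovery is possible if*
$$m\ge \frac{Ck^2\,n^2\ln n}{(2\epsilon-1)^2\delta^2}.$$

Part (a) covers, for example, every sufficiently small shift of a logistic or Laplace law. The last result shows which features of the model create the quadratic barrier.

**Proposition 3 (Both noises are needed, and independent errors are enough).** *Fix $\epsilon$ and $\delta$, and let $k=2$.*

*(a) If $\delta>\frac{1-\epsilon}{1+\epsilon}$, exact recovery from $O(n\ln n)$ triplets is possible for all $F_{in},F_{out}$.*

*(b) If $\delta\le\frac{1-3\epsilon}{1+\epsilon}$, there are $F_{in},F_{out}$ with parameter $\delta$ for which exact recovery from $o(n^2)$ triplets or quadruplets is impossible. This holds even if, given the partition, $G$ and $w$, the answers are wrong independently, each with probability at most $q$.*

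The proofs are in Appendices C to F.

**Remark 1 (Comparison with existing results).** Theorem 1 is consistent with the guarantee of Perrot et al., and shows that their assumption of equal error probabilities cannot be dropped. For $k=2$, $\delta=1/36$ and $\epsilon=n^{-2/3}$, their algorithm succeeds with $O(n^{7/3}\ln^2n)$ triplets. After corrections, even the complete set of triplets reveals nothing.

**Remark 2 (The quadratic scale).** Perrot et al. (Remark 5) note that their guarantee stops improving at about $n^2/\epsilon^2$ comparisons. With corrections and small $\delta$, nothing need have been learned by that point.

**Remark 3 (Why quadruplets are harder).** Triplets compare the similarities of an item with each other. Quadruplets almost always compare them with unrelated similarities, which are themselves uncertain. The proof of Theorem 3 hides a change in one similarity by making changes about $\Lambda$ times smaller in its neighbours in $G$, and then repeats. These changes shrink when $\Lambda>1$, that is, when the accuracy $(1+\epsilon)/2$ is below $3/4$.

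**Remark 4 (Scope).** The lower bounds apply to all estimators, but not to all laws. In particular they do not cover Gaussian shifts, whose likelihood ratio is unbounded. The correctors use their knowledge of $G$ and of the partition. The upper bounds are information-theoretic, and we do not claim polynomial running time.

## 5 Conclusion

Near-linear comparison based clustering depends on the crowd's errors being uniform, and not only on their being few. Once errors may be corrected, the worst-case cost for small $\epsilon$ and $\delta$ is $\Theta(n^2/(\epsilon^2\delta))$ triplets, or $n^2e^{\Theta(\sqrt{\ln n})}$ quadruplets. We leave open the constant in the latter exponent, the range between the two parts of Proposition 3, and the existence of efficient optimal estimators.

## A Existing results and approximate sorting

Besides standard concentration inequalities, we use the following facts.

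**Chernoff bound.** If $Y$ is a sum of independent indicators and $x\ge6\,\mathbf EY$, then $\mathbf P(Y\ge x)\le2^{-x}$.

**Footrule bound** (Diaconis and Graham, 1977). For rankings $\pi,\pi'$, the sum $\sum_a|\pi(a)-\pi'(a)|$ is at most twice their Kendall distance, the number of pairs that they order differently.

**SDP criterion** (Perrot et al., 2020, Proposition 1). Let the symmetric matrix $\widetilde S$ equal $\Sigma_{\ell\ell'}$ on each block $\mathcal C_\ell\times\mathcal C_{\ell'}$ of the partition. Put
$$\Delta_1=\min_{\ell\ne\ell'}\Big(\frac{\Sigma_{\ell\ell}+\Sigma_{\ell'\ell'}}2-\Sigma_{\ell\ell'}\Big),\qquad \Delta_2=\max_{i,\ell}\frac kn\Big|\sum_{j\in\mathcal C_\ell}(S-\widetilde S)_{ij}\Big|.$$
Then $X^*$ is the unique solution of SDP-$\lambda$ whenever $\|S-\widetilde S\|_2<\lambda<\frac nk\min\{\Delta_1/2,\ \Delta_1-6\Delta_2\}$.

The rate in the next lemma, and its robustness to corrections, are due to Mao et al. (2018). We include a proof of the form we need.

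**Lemma 1 (Approximate sorting).** *Suppose each pair among $K\ge2$ ordered objects is compared with probability $p$, with crowd noise and corrections as above. With probability at least $1-e^{-K}$, every ranking that contradicts the fewest final answers is within Kendall distance $CK/(p\epsilon^2)$ of the truth.*

*Proof.* Take the truth to be the identity, and let $I(\pi)$ be the set of inversions of $\pi$. Put $Y_e=1$ on $\mathcal E$, $Y_e=-1$ on $G\setminus\mathcal E$, and $Y_e=0$ elsewhere. These variables are independent, with mean $-p\epsilon$ and second moment $p$. Any minimiser $\pi$ does at least as well as the truth, so $\sum_{e\in I(\pi)}Y_e\ge0$, whatever the corrector does.

Let $b=2^iC_0/(p\epsilon^2)\le K$, where $i\ge0$ is an integer and $C_0$ is a large constant. Consider rankings with $Kb/2<|I(\pi)|\le Kb$, and put $\phi_j(a)=\lceil2^j\pi(a)/b\rceil$ for $j\ge0$. The footrule bound gives $\sum_a|\phi_0(a)-\lceil a/b\rceil|\le3K$. Hence there are at most $2^K\binom{4K}K\le2^{5K}$ possible maps $\phi_0$, and at most $2^{(j+5)K}$ possible maps $\phi_j$.

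Let $W_j$ be the set of pairs not separated by $\phi_j$, and $I_j$ the set of inversions first separated by $\phi_j$. Both are determined by $\phi_j$, and $|W_j|\le Kb2^{-j-1}$ and $|I_j|\le Kb2^{-j}$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-K}$, for all $b$, $j$ and $\pi$,
$$\max\Big\{\sum_{e\in I_j}(Y_e+p\epsilon),\ \sum_{e\in W_j}(|Y_e|-p)\Big\}\le CK\Big(\sqrt{pb2^{-j}(j+1)}+j+1\Big).$$
Take $h=\lceil\log_2(4/\epsilon)\rceil$. Inversions outside $I_0\cup\dots\cup I_h$ lie in $W_h$, and $|W_h|\le\epsilon Kb/8$. Since $h^2\le C/\epsilon$,
$$\sum_{e\in I(\pi)}Y_e\le-\frac{p\epsilon Kb}4+CK\Big(\sqrt{pb}+\frac1\epsilon\Big).$$
This is negative because $pb\epsilon^2\ge C_0$. So no such $\pi$ is a minimiser. ∎

## B Proofs of Propositions 1 and 2

**Proposition 1(a).** Draw independent uniform variables $\upsilon_e$ on $(0,1)$. In the given order, answer $e$ wrongly if and only if $\upsilon_e\le q_e$, where $q_e\le q$ is its conditional error probability. Put $\mathcal E=\{e:\upsilon_e\le q\}$. Both $y$ and $\mathcal E$ have the required laws, and every wrong answer lies in $\mathcal E$. The corrector samples $y$ from its conditional law given $\mathcal E$. ∎

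**Proposition 1(b).** On the stated event, put $y_e=t'_e$ for $e\in\mathcal E$ and $y_e=t_e$ otherwise. Then $y$ differs from $t$ only on $\mathcal E$, and from $t'$ only on $\mathcal E'$. Off this event, use the true answers in each model. Under either partition, the corrector samples these answers from their conditional law given what it sees. The two laws of $(G,y)$ are then $o(1)$ apart in total variation. So every estimator fails with probability at least $1/2-o(1)$ under one of them. ∎

**Proposition 2.** Put $R_{ij}=\bar F(w_{ij})$ and $R_{ii}=0$. The mean of $F_{in}(w)$ is $1/2$ under $F_{in}$ and $(1-\delta)/2$ under $F_{out}$. For $F_{out}(w)$, the two means are $(1+\delta)/2$ and $1/2$. So the block matrix $\widetilde S$ that agrees with $\mathbf ER$ off the diagonal has $\Delta_1=\delta/2$.

By the matrix Bernstein and Hoeffding inequalities, w.h.p. both $\|R-\widetilde S\|_2$ and all the sums $|\sum_{j\in\mathcal C_\ell}(R-\widetilde S)_{ij}|$ are $O(\sqrt{n\ln n})$, hence at most $\delta n/(100k)$. Since $S-R$ is symmetric, its spectral norm is at most its largest absolute row sum. Therefore $\|S-\widetilde S\|_2\le\delta n/(50k)$ and $\Delta_2\le\delta/50$, and the SDP criterion applies. ∎

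## C Proof of Theorem 1

We choose laws under which the partition affects only one bit of each similarity. We then generate the answers in two stages, each of which hides the biases of these bits exactly. The first stage handles a sparse set containing the vertices of large degree. The second handles the remaining questions.

### C.1 The distributions

Let $M=\lfloor1/(36\delta)\rfloor$ and $g_0=M\delta\le1/36$. Put
$$w_a=2J_a+\frac{1+z_a}2+u_a.\tag{1}$$
Here $J_a$ is uniform on $\{0,\dots,M-1\}$, $u_a$ is uniform on $(0,1)$, and $z_a\in\{\pm1\}$, all independent. The bit $z_a$ has mean $g_0$ inside clusters and $-g_0$ between them. The parameter of this pair of laws is $g_0/M=\delta$. The law of $(G,J,u)$ does not depend on the partition.

Questions with $J_a\ne J_b$ are answered truthfully, so their answers depend on $J$ only. Let $G_0$ be the graph of the other questions. With $\sigma_{ab}=\operatorname{sign}(u_a-u_b)$, we have
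$$t_{ab}=\operatorname{sign}(z_a-z_b+\sigma_{ab})\qquad\text{for }ab\in G_0.\tag{2}$$
Put $\theta=6\epsilon$ and $D=\lfloor1/(4\theta^2)\rfloor\ge3600$.

### C.2 Two lemmas

**Lemma 2 (Structure of $G_0$).** *W.h.p. there are a set $B\subseteq V$ and an ordering of $V$ that lists $B$ first, such that in $G_0$ every vertex outside $B$ has degree at most $D$, and every vertex has at most five earlier neighbours in $B$.*

*Proof.* Each vertex belongs to $K_0\ge2(n-2)$ possible questions, and $pK_0=2m/N$. Put $K=6K_0/M\ge\sqrt n$. By the Chernoff bound, w.h.p. each vertex belongs to at most $K$ possible questions with $J_a=J_b$. Condition on such a $J$. As $M\ge1/(72\delta)$, the assumption on $m$ gives $pK\le D/100$.

If $D\ge5\ln n$, then w.h.p. all degrees are at most $D$, and we take $B=\emptyset$. Otherwise $p\le(\ln n)/\sqrt n$. The expected number of subtrees of $G_0$ with $s$ vertices is at most $n^2(4pK)^{s-1}\le n^2D^s$. With $\ell=\lceil3\ln n\rceil$, the following two properties hold w.h.p.

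(i) *Every connected set of $s\le6\ell$ vertices spans fewer than $3s$ edges.* A violation needs $s\ge7$ and $2s$ edges beyond a spanning tree. Its probability is at most $n^2\sum_{s=7}^{6\ell}D^s(sp)^{2s}=o(1)$.

(ii) *Every connected set of $s\ge\ell$ vertices meets fewer than $sD/4$ edges.* A violation needs $sD/8$ edges beyond a spanning tree, while their expected number is at most $sD/100$. Its probability is at most $n^2\sum_{s\ge\ell}(D2^{-D/8})^s=o(1)$.

We now use a merging argument familiar from bootstrap percolation (Aizenman and Lebowitz, 1988). Call a vertex *heavy* if its degree exceeds $D$. By (ii), a connected set with a majority of heavy vertices has fewer than $\ell$ vertices.

Start with $B$ equal to the set of heavy vertices, each forming its own group. While some vertex outside $B$ has six neighbours in $B$, add it to $B$ and merge it with the groups of six such neighbours. Groups are connected, and a group with $s'$ added vertices spans at least $6s'$ edges. By (i), every group of size at most $6\ell$ has a heavy majority, and so has size below $\ell$. Merging at most six such groups with one vertex gives a group of size at most $6\ell$. By induction, every group has a heavy majority.

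Each component of $G_0[B]$ is a union of groups, so it also has fewer than $\ell$ vertices. By (i), every nonempty subgraph of $G_0[B]$ has a vertex of degree at most five. Remove such vertices one at a time, and list $B$ in the reverse order. Vertices outside $B$ have at most five neighbours in $B$ by construction. ∎

Let $P_\pm$ be the law of $D$ independent signs with mean $\pm\theta$.

**Lemma 3 (Reporting a bit without revealing its bias).** *For $|g|\le1/18$ there are laws $Q^g_+,Q^g_-$ on $\{\pm1\}^D$ such that*
$$\frac{1+g}2Q^g_++\frac{1-g}2Q^g_-=\frac{P_++P_-}2.\tag{3}$$
*Moreover, under $Q^g_z$, the conditional mean of each coordinate given the others is within $\theta/4$ of $z\theta$.*

*Proof.* The Hellinger affinity of $P_+$ and $P_-$ is $(1-\theta^2)^{D/2}$. So their total variation distance is at most $\sqrt{1-(1-\theta^2)^D}\le\theta\sqrt D\le1/2$. The probability law $R$ proportional to $\min(P_+,P_-)$ therefore satisfies $R\le2P_\pm$. Define
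$$Q_z^g=\frac{P_z+zgR}{1+zg}.$$
These are probability laws, and they satisfy (3).

Fix all coordinates but one. Let $\alpha$ and $\beta\le2\alpha$ be the masses of the resulting two-point set under $P_z$ and $R$. Flipping a coordinate changes $P_+$ and $P_-$, and hence $R$, by a factor of at most $(1+\theta)/(1-\theta)$. So the conditional mean $\kappa$ under $R$ lies in $[-\theta,\theta]$. The conditional mean under $Q^g_z$ differs from $z\theta$ by
$$\left|\frac{zg\beta(\kappa-z\theta)}{\alpha+zg\beta}\right|\le\frac{4|g|\theta}{1-2|g|}\le\frac\theta4.\qquad∎$$

### C.3 Generating the answers

Condition on $(G,J,u)$. If the conclusion of Lemma 2 fails, answer truthfully. Otherwise choose $B$ and the ordering as functions of $G_0$.

**Stage 1: questions that meet $B$.** Visit the vertices in order. At $v$, answer the questions $va$ with earlier $a\in B$, one at a time. Let $g$ be the current conditional mean of $z_v$, given the bits of the earlier vertices of $B$ and the answers generated so far. Write $\sigma=\sigma_{va}$. By (2), there are two cases.

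- If $z_a=-\sigma$, then $t_{va}=\sigma$. Draw $y_{va}$ with mean $\epsilon\sigma$.
- If $z_a=\sigma$, then $t_{va}=z_v$. Draw $y_{va}$ with mean $\epsilon\sigma+3\epsilon(z_v-g)$.

When we arrive at $v$, we have $g=\pm g_0$. The first case leaves $g$ unchanged. In the second, Bayes' rule changes $g$ by $3\epsilon y_{va}(1-g^2)/(1+\epsilon\sigma y_{va})$, which is at most $4\epsilon$ in absolute value. There are at most five steps, so $|g|\le1/36+20\epsilon\le1/18$ throughout.

Both means therefore lie in $[-1,1]$. Multiplied by $t_{va}$, they are at least $\epsilon$, since $3\epsilon(1-|g|)-\epsilon\ge\epsilon$.

After averaging over $z_v$, the mean is $\epsilon\sigma$ in both cases. Hence the answers of Stage 1 are independent with means $\epsilon\sigma_{va}$, whatever the partition. For $v\notin B$, the rule uses only $z_v$, bits in $B$, and earlier answers at $v$. So, given the bits in $B$ and all answers of Stage 1, the bits $(z_v)_{v\notin B}$ are independent, with means $g_v\in[-1/18,1/18]$.

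**Stage 2: the remaining questions.** Each $v\notin B$ independently draws $\xi_v\sim Q^{g_v}_{z_v}$. It assigns distinct coordinates $\xi_{v,e}$ to its at most $D$ questions $e$ in $G_0$. For $e=ab$ with $a,b\notin B$, draw $y_{ab}$ independently with mean
$$\frac{\xi_{a,e}-\xi_{b,e}+\theta\sigma_{ab}}3\in[-1,1].$$

Condition on all bits, all other answers, and all coordinates except $\xi_{a,e}$ and $\xi_{b,e}$. By Lemma 3, the mean of $y_{ab}$ is then within $\theta/6$ of $\frac\theta3(z_a-z_b+\sigma_{ab})$. The expression in brackets is an odd integer, and by (2) its sign is $t_{ab}$. So $t_{ab}$ times the conditional mean is at least $\theta/6=\epsilon$. Averaging preserves this inequality when we condition only on $w$ and the earlier answers. By Proposition 1(a), a corrector realises the whole procedure.

**The law of the answers.** Condition on the bits in $B$ and the answers of Stage 1. By (3), the vectors $\xi_v$ are independent with law $(P_++P_-)/2$. So the conditional law of the Stage 2 answers depends on $(G,J,u)$ only. Thus, on the event of Lemma 2, the law of $y$ given $(G,J,u)$ is the same for every partition. That event has probability $1-o(1)$, which proves the theorem. ∎

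## D Proof of Theorem 2

For each item $i$, the triplets with reference $i$ form a sorting problem on the $n-1$ pairs containing $i$. Choose a ranking that contradicts the fewest answers, and let $A_{ij}$ be the rank of the pair $ij$ divided by $n-1$.

Let $\bar F$ be the mixture with weight $(n/k-1)/(n-1)$ on $F_{in}$. Apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality separately to the within-cluster and between-cluster pairs of each row. It shows that, w.h.p., every true normalised rank is within $C\sqrt{\ln n/n}$ of $\bar F(w_{ij})$. Lemma 1 and the footrule bound then give, w.h.p.,
$$\max_i\sum_{j\ne i}|A_{ij}-\bar F(w_{ij})|\le\frac{C}{p\epsilon^2}+C\sqrt{n\ln n}\le\frac{\delta n}{200k}.$$
The last step uses $p\ge2m/n^3$ and the two assumptions.

Let $S$ minimise $\max_i\sum_{j\ne i}|S_{ij}-A_{ij}|$ over symmetric matrices with zero diagonal. The matrix $(\bar F(w_{ij}))$ is feasible, so the minimum is at most $\delta n/(200k)$. By the triangle inequality, $S$ satisfies the condition of Proposition 2. ∎

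## E Proof of Theorem 3

Put $d=pN$. For large $n$, we have $m/n^2\le d\le5m/n^2$.

### E.1 Lower bound

Here $\Lambda>1$. Put $\mu=\Lambda^{-1/2}$, and choose $r\in(0,1/2]$ and then $\gamma>0$ so small that
$$\frac{2e^r-1}{2-e^r}\,e^{2\gamma}\le\Lambda^{1/2}\qquad\text{and}\qquad4\gamma\le(1-\mu)r.\tag{4}$$
On $(0,1)$ we use the distance $\rho(x,x')=\big|\int_x^{x'}\big(\frac1v+\frac1{1-v}\big)dv\big|$.

**Lemma 4 (Hiding the displacement of a threshold).** *Let $h=\rho(\alpha,\alpha')\le r$. There is a map $(x,\eta)\mapsto(x',\eta')$ that preserves the law $\mathrm{Unif}(0,1)\otimes\mathrm{Ber}(q)$ and has these properties:*

1. *Almost surely, $\operatorname{sign}(x-\alpha)\ne\operatorname{sign}(x'-\alpha')$ implies $\eta=1$ or $\eta'=1$.*
2. *$\rho(x,x')\le\mu e^{-2\gamma}h$.*
3. *$\mathbf P(x'\ne x)\le h$.*

*Proof.* If $h=0$, use the identity. Otherwise let $I$ be the interval between $\alpha$ and $\alpha'$, say with $\alpha<\alpha'$. Let $T$ be the dilation about its midpoint with ratio $(1-q)/q=1+2/\Lambda$. Exchange $(x,0)$ with $(Tx,1)$ for each $x\in I$, and fix all other points.

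Since $h\le r$, we have $|I|\le(e^r-1)\min\{\alpha,1-\alpha'\}$. So for $v\in TI$, both $v/\alpha$ and $(1-v)/(1-\alpha')$ lie in $[2-e^r,2e^r-1]$. In particular $TI\subset(0,1)$, and the choice of ratio makes the map preserve the law.

A fixed point has $x\notin I$, so the two signs agree. An exchanged point has $\eta+\eta'=1$. This proves property 1.

We have $|x-x'|\le|I|/\Lambda$, and the integrand defining $\rho$ varies on $TI$ by a factor of at most $(2e^r-1)/(2-e^r)$. Property 2 follows from (4). The exchanged points have mass $2(1-q)|I|\le h$, which gives property 3. ∎

Take two partitions that differ by swapping two items. Let $F_a$ and $F'_a$ be the laws of $w_a$ under them, and let $U=\{a:F_a\ne F'_a\}$, so that $|U|\le2n$. Put
$$L=\Big\lceil\sqrt{12\ln n/\ln\Lambda}\Big\rceil+1,$$
and let $W$ be the set of vertices within distance $L$ of $U$ in $G$.

**The graph $G[W]$ is a forest w.h.p.** Split $W$ into breadth-first trees of depth at most $L$, one rooted at each vertex of $U$. If $G[W]$ has a cycle, then some $j\ge1$ of these trees are linked cyclically by $j$ further edges. Join the endpoints of these edges to their roots. This gives a connected subgraph with $s\le j(2L+1)$ vertices and $s$ edges, in which $j$ vertices belong to $U$.

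Such a graph has at most $4^ss^22^s\le32^s$ shapes, counting a spanning tree, the extra edge and the marked vertices. With $\bar d=\max\{d,1\}$, the expected number of these subgraphs is at most
$$\sum_{j\ge1}\ \sum_{s\le j(2L+1)}32^s(2n)^jN^{s-j}p^s\le2\sum_{j\ge1}\Big(\frac{2n}N(32\bar d)^{2L+1}\Big)^j.$$
The assumption on $m$ gives $(32\bar d)^{2L+1}\le n^{\sqrt3/2+o(1)}$, so the sum is $o(1)$.

**The coupling.** Apply $F_{out}$ to all similarities, which almost surely preserves the comparisons. We may then assume that $F_{out}$ is uniform on $(0,1)$, and that $F_{in}$ has a density in $[e^{-\gamma},e^\gamma]$.

Every map $\psi=F_b\circ F_a^{-1}$ is now a bi-Lipschitz increasing bijection of $(0,1)$ with derivative in $[e^{-\gamma},e^\gamma]$. The same holds for the primed laws. The ratios $\psi(x)/x$ and $(1-\psi(x))/(1-x)$ also lie in this range. Hence
$$\rho(x,\psi(x))\le2\gamma,\qquad\rho(\psi(x),\psi(x'))\le e^{2\gamma}\rho(x,x').\tag{5}$$

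Condition on a graph $G$ for which $G[W]$ is a forest; for other graphs, use any coupling. Root each component of $G[W]$ at a vertex of $U$. The variables $x_a=F_a(w_a)$ are independent and uniform. We define new variables $x'_a$ and put $w'_a=(F'_a)^{-1}(x'_a)$.

For roots and for vertices outside $W$, let $x'_a=x_a$. Outside $G[W]$, let $\mathcal E'$ agree with $\mathcal E$. Then work down each tree. For a child $b$ of $a$, put
$$\alpha=F_b(w_a),\qquad\alpha'=F'_b(w'_a),\qquad h_b=\rho(\alpha,\alpha').$$
Apply Lemma 4 to $(x_b,\mathbf 1_{ab\in\mathcal E})$ to obtain $(x'_b,\mathbf 1_{ab\in\mathcal E'})$. The lemma applies because, by induction, (4) and (5),
$$h_b\le\rho(x_a,x'_a)+4\gamma\le\mu r+4\gamma\le r.$$

Each step applies a law-preserving map, determined by earlier steps, to fresh variables. So $(G,w',\mathcal E')$ follows the model under the second partition. The two true answers to $ba$ are $\operatorname{sign}(x_b-\alpha)$ and $\operatorname{sign}(x'_b-\alpha')$. By property 1, every question of $G[W]$ with $t_e\ne t'_e$ lies in $\mathcal E\cup\mathcal E'$.

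**The displacement dies out.** If neither $a$ nor its child $b$ lies in $U$, then (5) and property 2 give
$$h_b\le e^{2\gamma}\rho(x_a,x'_a)\le\mu h_a.$$
In particular, $x'_a=x_a$ forces $x'_b=x_b$.

Let $b$ be at distance exactly $L$ from $U$. The last $L$ vertices $b_1,\dots,b_L=b$ on its path from the root lie outside $U$, so $h_{b_j}\le\mu^{j-1}$. The vertex $b$ moves only if all of them move. By property 3, applied conditionally at each step, this has probability at most $\mu^{L(L-1)/2}\le n^{-3}$.

Hence, w.h.p., $w'_b=w_b$ for every vertex at distance at least $L$ from $U$. A question outside $G[W]$ has both endpoints of this kind, so its true answer is unchanged. Proposition 1(b) now gives part (a). ∎

### E.2 Upper bounds

We may assume $d\ge\ln n$. Put $\zeta=C\sqrt{d\ln n}$ and $f(v)=\min\{N,\max\{N-v,0\}\}$.

**Plausible rankings.** Consider a ranking $\pi:V\to[N]$ and a set $\mathcal A\subseteq G$. Let $n_1(a,v)$ count the $b$ with $ab\in\mathcal A$ and $\pi(b)>v$. Let $n_0(a,v)$ count those with $ab\in G\setminus\mathcal A$ and $\pi(b)>v$.

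Call $\pi$ *plausible* if some $\mathcal A$ contains every question whose final answer contradicts $\pi$, and satisfies, for all $a\in V$ and $v\in\mathbb R$,
$$|n_1(a,v)-qpf(v)|\le\zeta,\qquad|n_0(a,v)-(1-q)pf(v)|\le\zeta.$$
By Bernstein's inequality and a union bound, w.h.p. the true ranking $\pi^*$ is plausible with $\mathcal A=\mathcal E$, for every corrector.

**Lemma 5 (Comparing plausible rankings).** *Let $\pi,\pi'$ be plausible, let $\ell\ge0$, and put $B_\ell=\{b:|\pi(b)-\pi'(b)|>\ell\}$. Write $\deg(a,B_\ell)$ for the number of neighbours of $a$ in $B_\ell$. Then every $a\in V$ satisfies*
$$\epsilon\,|\pi(a)-\pi'(a)|\le(1-\epsilon)\ell+\frac{\deg(a,B_\ell)+4\zeta}p.$$

*Proof.* Let $\mathcal A,\mathcal A'$ be the corresponding sets. By symmetry, assume $v=\pi(a)\le v'=\pi'(a)$. We claim that
$$n_0(a,v)+n_1(a,v'+\ell)-\deg(a,B_\ell)\le n'_1(a,v-\ell)+n'_0(a,v').$$
It suffices to show that each $b\notin B_\ell$ counted on the left is counted on the right.

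If $b$ is counted by $n_1(a,v'+\ell)$, then $\pi'(b)>v'$, which is enough. If $b$ is counted by $n_0(a,v)$, then $\pi'(b)>v-\ell$, which is enough when $ab\in\mathcal A'$. When $ab\notin\mathcal A'$, both rankings agree with the answer to $ab$, so $\pi'(b)>v'$. This proves the claim.

Plausibility now gives
$$(1-q)p(v'-v)\le qp(v'-v+2\ell)+\deg(a,B_\ell)+4\zeta,$$
which rearranges to the statement. ∎

**The estimator.** Let $\pi_0$ be a ranking of $V$ that contradicts the fewest answers. Let $\hat\pi$ be a plausible ranking nearest to $\pi_0$ in Kendall distance. Solve SDP-$\lambda$ with $S_{ij}=\hat\pi(ij)/N$.

Let $\bar F$ be the average of the laws of the $N$ similarities. By the DKW inequality, w.h.p. $\max_a|\pi^*(a)/N-\bar F(w_a)|=o(1)$. By Proposition 2, it suffices to prove that
$$\ell^*:=\max_a|\hat\pi(a)-\pi^*(a)|\le\frac{\delta N}{200k}.\tag{6}$$
We apply Lemma 5 to $\hat\pi$ and $\pi^*$.

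**Part (c).** Take $\ell=\ell^*$, so that $B_\ell$ is empty. Then $(2\epsilon-1)\ell^*\le4\zeta/p=4CN\sqrt{\ln n/d}$. The assumption on $m$ gives (6).

**Part (b).** W.h.p. $G$ has the following expansion property: for every set $B$ with $|B|\le N/\sqrt d$, at most $|B|/\sqrt d$ vertices have $d^{2/3}$ or more neighbours in $B$.

To see this, suppose that a set $A$ consists of $j=\lfloor|B|/\sqrt d\rfloor+1$ such vertices. Then at least $jd^{2/3}/2$ edges join $A$ to $B$, while the expected number is at most $j\sqrt d$. For given $j$, there are at most $(N+1)^{2j\sqrt d}$ choices of $(A,B)$. By the Chernoff bound, the failure probability is at most
$$\sum_{j\ge1}\Big((N+1)^{2\sqrt d}\,2^{-d^{2/3}/2}\Big)^j.$$
This is $o(1)$ because $d^{1/6}/\ln n\to\infty$.

Put $\ell_j=Nd^{-1/4}\Lambda^{5j/4}$. Since $\pi^*$ is plausible, Lemma 1 and the triangle inequality place $\hat\pi$ within Kendall distance $O(N^2/d)$ of $\pi^*$. The footrule bound then gives $|B_{\ell_0}|=O(Nd^{-3/4})\le N/\sqrt d$.

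If $\deg(a,B_{\ell_j})<d^{2/3}$, then for large $n$ Lemma 5 gives
$$|\hat\pi(a)-\pi^*(a)|\le\Lambda\ell_j+O(Nd^{-1/3})\le\ell_{j+1}.$$
By expansion, $|B_{\ell_{j+1}}|\le|B_{\ell_j}|/\sqrt d$ for all $j$. So $B_{\ell_j}$ is empty for $j=\lceil4\ln n/\ln d\rceil$. Finally, $\ln d\ge5\sqrt{\ln n\ln\Lambda}$ yields
$$\ln\frac{\ell_j}N\le-\frac{\ln d}4+\frac{5\ln n\ln\Lambda}{\ln d}+O(1)\le-\frac14\sqrt{\ln n\ln\Lambda}+O(1).$$
Hence $\ell^*=o(N)$, which proves (6). ∎

## F Proof of Proposition 3

**Part (a).** The assumption says that $\kappa=(1+\epsilon)(1+\delta)/2-1$ is positive. Encode balanced partitions by vectors $x\in\{\pm1\}^n$, up to sign. Let $\mathcal D(x,x')$ be the set of triples $(i,j,r)$ with $x_i=x_j\ne x_r$ and $x'_i=x'_r\ne x'_j$.

Say that $x$ *beats* $x'$ if a strict majority of the questions asked in $\mathcal D(x,x')$ receive the answer $w_{ij}>w_{ir}$. The set $\mathcal D(x',x)$ consists of the same questions reversed, so two partitions cannot beat each other. It suffices to show that the true partition $x$ beats all others w.h.p.

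Suppose $x'$ differs from $x$ on $s\le n/2$ items. Then $|\mathcal D(x,x')|\ge s((n-s)/2)^2\ge sn^2/16$. For each triple in this set, define $Y$ as follows. It is $0$ if the question is not asked. It is $1$ if the question is asked, $w_{ij}>w_{ir}$, and the crowd is right. It is $-1$ otherwise. The final answer to an asked question is at least $Y$, and $\mathbf EY=p\kappa$.

The quantity $\mathbf E[\sum Y\mid w]$ depends on at most $sn$ similarities, and each changes it by at most $4pn$. By McDiarmid's inequality, it is at least $p\kappa|\mathcal D(x,x')|/2$, except with probability $e^{-c\kappa^2sn}$. Given such a $w$, Bernstein's inequality shows that $\sum Y>0$, except with probability $e^{-c\kappa^2sm/n}$. There are at most $n^s$ choices of $x'$, so a union bound completes the proof when $m\ge Cn\ln n/\kappa^2$.

**Part (b).** Use the laws (1) with $M=1$ and $g_0=\delta$. Take two partitions and the set $U$ as in Appendix E.1. The expected degree $d_0$ of $G$ is $o(1)$, and $p\le d_0/n$.

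If a component meeting $U$ has a cycle, it contains a path of some length $s\ge2$ from $U$ whose last vertex has an extra edge back to the path. This has probability at most $2n\sum_{s\ge2}d_0^{\,s}\,sp=o(1)$.

On that event, answer truthfully. Otherwise root each tree that meets $U$. For a child $v$ of $a$, write $\sigma=\sigma_{va}$ and $\beta=\mathbf P(z_v=\sigma\mid u)\ge(1-\delta)/2$. Draw $y_{va}$ independently with mean
$$\begin{cases}\epsilon\sigma&\text{if }z_a=-\sigma,\\ -\epsilon\sigma&\text{if }z_a=\sigma,\ z_v=-\sigma,\\ \epsilon\sigma(2-\beta)/\beta&\text{if }z_a=z_v=\sigma.\end{cases}$$
The assumption on $\delta$ gives
$$\epsilon\le\frac{\epsilon(2-\beta)}{\beta}\le\frac{\epsilon(3+\delta)}{1-\delta}\le1.$$
So these means are valid and, by (2), each answer is wrong with probability at most $q$. Answer all other questions truthfully. By Proposition 1(a), a corrector realises these answers.

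Averaged over $z_v$, the mean of $y_{va}$ is $\epsilon\sigma$ for either value of $z_a$. Working down the trees, their answers are therefore independent with means $\epsilon\sigma_{va}$, given $(G,u)$, under both partitions. The other components contain no vertex of $U$, so their answers also have the same law under both. The two laws of $(G,y)$ are thus $o(1)$ apart in total variation. ∎
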